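# What the Statistical Restricted Isometry Property Alone Guarantees: A Sharp Average-Case Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The statistical restricted isometry property (StRIP) asks that all but a fraction $u$ of the $k$-column submatrices of an $m\times n$ matrix be isometries up to distortion $\delta$. Lim and Stojanovic observed that this fraction is a U-statistic. Recovery guarantees built on StRIP add coherence or projection conditions, and usually random signs. This paper asks what the U-statistic guarantees by itself, for an arbitrary matrix.

For $\delta$ below an absolute constant, we show that $\ell_1$-minimization is stable and robust, for all signs, on all but a fraction $48un/k$ of the supports of size $ck(k/n)^{C\delta^2}$. The exponent $\delta^2$ and the factor $n/k$ both have the optimal order. For $n^\gamma\le k\le n^{1-\gamma}$, any fixed $\delta<1$, and $e^{-k}\le u\le n^{-C}$, we also determine the dependence on $u$. Up to constant factors, the guaranteed sparsity is
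$$\frac{k}{\log n}\exp\left(-\Theta\left(\frac{\log^2 n}{\log(1/u)}\right)\right).$$
The extremal matrices have independently sampled columns.

## I. Introduction

In worst-case compressed sensing (CS), one spectral hypothesis is enough. If every submatrix with $2k$ columns is nearly an isometry, then $\ell_1$-minimization recovers every $k$-sparse signal [2]. Average-case analysis relaxes "every submatrix" to "most submatrices". Lim and Stojanovic [1] identified the fraction of exceptions as a Hoeffding U-statistic. They did not deduce recovery from it alone. Their guarantees also need U-statistics that measure projections of one column onto others, and their error estimate loses a factor $\sqrt k$.

Other average-case results also assume more than StRIP. Calderbank, Howard and Jafarpour [3] supplement their version of it with a uniqueness condition. Tropp [4] and Candès and Plan [5] use small coherence and random signs. Barg, Mazumdar and Wang [6] add a statistical incoherence condition, and Chrétien and Ho [7] derive a weak null space property from coherence. Recently, Chen et al. obtained linear sparsity on random supports for randomly subsampled bounded unitary matrices [8]. They also obtained the Gaussian phase transition under an $\ell_4$ condition on the row-space projection [9].

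This leaves a basic question. *If only the singular-value U-statistic of a matrix is known, up to what sparsity must $\ell_1$-minimization succeed on most supports?* With this information alone, the usual certificate argument needs $\delta\lesssim(\log n)^{-1/2}$ and random signs. For constant $\delta$, one can note that a very small $u$ forces worst-case isometry at order about $\log(1/u)/\log(n/k)$. We know of no stronger published answer.

**Contributions:** Let at most a fraction $u=e^{-D}$ of the $k$-column submatrices have distortion above $\delta$, and put
$$\lambda=\delta^2\log(n/k).$$
For small $\delta$ and every ratio $k/n$, recovery holds on all but a fraction $48un/k$ of the supports of size $cke^{-C\lambda}$ (Theorem 1). It holds for all signs at once, tolerates noise, and has no $\sqrt k$ factor in front of the approximation error. For $k\le n^{1-\gamma}$, every $\delta$ bounded away from 1 is allowed, and the sparsity improves with $D$ to $(ck/\lambda)\exp(-C\lambda\log n/D)$ (Theorem 2). A block Gaussian matrix shows that both losses are necessary (Theorem 3).

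For fixed $\delta$ and $n^\gamma\le k\le n^{1-\gamma}$, a polynomially small $u$ therefore costs a *power* of $n$ in sparsity. The cost falls to a factor $\log n$ exactly when $\log(1/u)$ reaches order $\log^2n$.

The main step uses the selector theorem of Park and Pham [10] to show that the columns on which a random certificate is too large behave like a random set. Correcting such exceptional coordinates is an idea from [11], [12]. Passing from random subsets to Gaussian averages goes back to Talagrand [13], and is used for random supports in [8].

**Note:** The constants are not optimized, and the results are not meant as numerical predictions for the system sizes in [1]. Subsection IV-D lists the ranges in which the bounds match.

**Organization:** Section II collects definitions and quoted results. Section III proves a Gaussian width estimate from StRIP. Section IV derives the recovery guarantees and their converse. Section V concludes, and two auxiliary proofs are in the Appendix.

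**Notation:** Matrices are real and logarithms are natural. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise. We write $\|\cdot\|$ for the spectral norm, $M_A$ for the columns of $M$ indexed by $A$, and $M_{A,B}$ for the submatrix with rows $A$ and columns $B$. A subvector $h_A$ is identified with its extension by zeros. A *$p$-random* subset contains each element independently with probability $p$. The vector $g$ is standard Gaussian in $\mathbb R^n$.

## II. Preliminaries

### A. Recovery on a given support

Let $\Phi$ be an $m\times n$ matrix with columns $\phi_i$. A signal $\alpha$ is estimated from measurements $b$ satisfying $\|b-\Phi\alpha\|_2\le\epsilon$ by a solution $\alpha^*$ of
$$\min\|\tilde\alpha\|_1\quad\text{subject to}\quad\|b-\Phi\tilde\alpha\|_2\le\epsilon.\tag{1}$$

**Definition 1.** A set $S$ of size $s$ is **$\kappa$-stable** if
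$$\|h_S\|_1\le\tfrac14\|h\|_1+\kappa\sqrt s\,\|\Phi h\|_2\qquad\text{for all }h\in\mathbb R^n.$$

This is the robust null space property on $S$. The error $h=\alpha^*-\alpha$ satisfies $\|\Phi h\|_2\le2\epsilon$, and minimality gives $\|h\|_1\le2\|h_S\|_1+2\|\alpha_{S^c}\|_1$. Hence a $\kappa$-stable set gives, for every $\alpha$,
$$\|\alpha^*-\alpha\|_1\le4\|\alpha_{S^c}\|_1+8\kappa\sqrt s\,\epsilon.$$
A sign-subset pair $(\beta,S)$ is **recovered** if every signal with support $S$ and signs $\beta$ is the unique solution of (1) when $\epsilon=0$. If $S$ is stable, all pairs $(\beta,S)$ are recovered.

### B. U-statistics & isometric subsets

Fix $0<\delta<1$, and put $G=\Phi^{\mathsf T}\Phi$ and $H=G-I$. Call a set $A$ **isometric** if $\|H_{A,A}\|\le\delta$. Subsets of isometric sets are isometric. The U-statistic of [1, Sec. II-B] is
$$U_n(\delta)=\binom nk^{-1}\sum_{|A|=k}\mathbb 1\{\|H_{A,A}\|>\delta\}.$$
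Our only hypothesis on $\Phi$ is $U_n(\delta)\le u$. Throughout, set
$$t=\lfloor k/2\rfloor,\qquad p=\frac{k}{6n}.$$
For a $t$-set $T$, let $u_T$ be the fraction of non-isometric sets among the $k$-sets containing $T$. The average of $u_T$ over $T$ is at most $u$. Call $T$ **regular** if $u_T<p$.

**Proposition 1.** *i) If $1\le L\le k$ and $u<n^{-L}$, then every set of size at most $L$ is isometric.*

*ii) If $1\le L\le k-t$ and $u_T<p^L$, then $T\cup A$ is isometric whenever $|A|\le L$.*

*Proof.* A given $L$-set lies in a fraction $\binom kL/\binom nL\ge n^{-L}$ of the $k$-sets. A given $L$-subset of $T^c$ lies in a fraction
$$\binom{k-t}{L}\Big/\binom{n-t}{L}\ge\left(\frac{k-t}{en}\right)^L\ge p^L$$
of the $k$-sets containing $T$. In both cases one of these $k$-sets must be isometric. ∎

The conclusion of ii) is the weak restricted isometry property of [14]. Its order $L$ may be as small as 1, which is far too small to give recovery directly.

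### C. Probabilistic tools

**Theorem A, c.f. [10].** *There is an absolute constant $K_0$ with the following property. Let $\Omega$ be finite, let $\Lambda\subset[0,\infty)^\Omega$, and put $Z(A)=\sup_{a\in\Lambda}\sum_{j\in A}a_j$. Let $X$ be a $p$-random subset of $\Omega$, where $0<p<1$, and suppose $0<\mathbb EZ(X)<\infty$. Then there is a family $\mathcal G$ of subsets of $\Omega$ with $\sum_{J\in\mathcal G}p^{|J|}\le1/2$, such that every $A$ with $Z(A)\ge K_0\mathbb EZ(X)$ contains a member of $\mathcal G$.*

**Theorem B (symmetrization and contraction), c.f. [15, Chs. 4, 6].** *Let $X_i\ge0$ be IID with mean $\mu$, and let $\beta_i$ be independent uniform signs. For a compact set $W$ of vectors and a convex nondecreasing function $\Psi$,*
$$\mathbb E\Psi\Big(\max_{w\in W}\sum_i(X_i-\mu)|w_i|\Big)\le\mathbb E\Psi\Big(2\max_{w\in W}\sum_i\beta_iX_iw_i\Big).$$

**Theorem C, c.f. [15], [16].**

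*i) If $f$ is a seminorm and $\Pr\{f(g)\le a\}\ge1/2$, then $\mathbb Ef(g)\le Ca$.*

*ii) If $f$ is $\rho$-Lipschitz, then $\mathbb Ee^{yf(g)}\le\exp(y\,\mathbb Ef(g)+y^2\rho^2/2)$ for $y>0$.*

*iii) (Sudakov–Fernique) If centered Gaussian processes satisfy $\mathbb E(Y_v-Y_{v'})^2\le\mathbb E(Y'_v-Y'_{v'})^2$ for all $v,v'$, then $\mathbb E\sup_vY_v\le\mathbb E\sup_vY'_v$.*

We also use a standard comparison of sampling models, see [17, Prop. 4]. Let $S$ be a uniform $s$-subset of $\Omega$, and let $X$ be $(s/|\Omega|)$-random. Since $\Pr\{|X|\ge s\}\ge1/2$, every family $\mathcal A$ closed under supersets satisfies
$$\Pr\{S\in\mathcal A\}\le2\Pr\{X\in\mathcal A\}.\tag{2}$$
The following form of the Hoffmann-Jørgensen inequality is proved in Appendix A.

**Proposition 2.** *Let $Z$ be a nondecreasing subadditive function on the subsets of a finite set, with $Z(\emptyset)=0$ and $Z(\{j\})\le\delta^2$ for all $j$. Let $X$ be $p$-random, and suppose $\Pr\{Z(X)>\delta^2\}\le\eta$. Then $Z(X)\le(2N+1)\delta^2$ for a random integer $N\ge0$ with $\Pr\{N\ge i\}\le\eta^i$ for all $i$.*

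## III. Width Estimate: Average-Case Behavior of Near-Null Vectors

Fix $1\le s\le t$, and define
$$\mathcal K=\{h:\|h\|_1\le1,\ \|\Phi h\|_2\le s^{-1/2}\},\qquad F(v)=\max_{h\in\mathcal K}\sum_i|h_i||v_i|,\qquad\Gamma=\mathbb EF(g).$$
The norm $F$ is nondecreasing in each $|v_i|$, and $F(v)\le\|v\|_\infty$. For $h\in\mathcal K$ and isometric $A$, we have
$$h=Gh-Hh,\qquad\|(Gh)_A\|_2\le\sqrt2\,\|\Phi h\|_2\le\sqrt{2/s}.\tag{3}$$
So the term to control is $Hh$. For a $t$-set $T$, put
$$W_T=\{(Hh)_T:h\in\mathcal K\},\qquad\omega_T=\mathbb E\max_{w\in W_T}\langle g_T,w\rangle.$$
We bound $\omega_T$ in terms of $\Gamma$, and then $\Gamma$ in terms of $\omega_T$. A factor $\delta$ in the first bound closes the loop.

**Proposition 3.** *If $T$ is regular, then $\omega_T\le C\delta\big(\sqrt{\log(1/p)}+\Gamma\big)$.*

*Proof.* Let $z=H_Tg_T\in\mathbb R^n$. Since $H$ is symmetric, $\omega_T\le\mathbb EF(z)$. Define
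$$Z(A)=\|H_{A,T}\|^2=\max_{\|x\|_2=1}\sum_{j\in A}(H_Tx)_j^2.$$
This function is nondecreasing and subadditive. By Proposition 1 ii), $Z(T)\le\delta^2$ and $Z(\{j\})\le\delta^2$ for all $j$.

*Step 1: a random set has small $Z$.* Let $X$ be a $p$-random subset of $T^c$. Markov's inequality gives $\Pr\{|X|>k-t\}\le1/3$. If $|X|\le k-t$, then $T\cup X$ can be completed to a uniform $k$-set containing $T$. Hence
$$\Pr\{Z(X)>\delta^2\}\le1/3+u_T\le1/2,$$
and Proposition 2 gives $\mathbb EZ(X)\le3\delta^2$.

By Theorem A, there is a family $\mathcal G$ with $\sum_{J\in\mathcal G}p^{|J|}\le1/2$ such that every $A\subset T^c$ with $Z(A)\ge3K_0\delta^2$ contains a member of $\mathcal G$. If $\mathbb EZ(X)=0$, the empty family serves. All members of $\mathcal G$ are nonempty.

*Step 2: the set of large coordinates of $z$ has small $Z$.* Put
$$\sigma^2=(3K_0+1)\delta^2,\qquad\tau=2\sigma\sqrt{\log(4/p)},\qquad B=\{j\notin T:|z_j|>\tau\}.$$
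Suppose $Z(B)>\sigma^2$. A minimal $A\subset B$ with $Z(A)\ge3K_0\delta^2$ has $Z(A)\le\sigma^2$, by subadditivity. So $B$ contains some $J\in\mathcal G$ with $Z(J)\le\sigma^2$.

For a fixed such $J$, the covariance of $z_J$ is at most $\sigma^2I$. Therefore $\mathbb E\exp(\|z_J\|_2^2/4\sigma^2)\le2^{|J|/2}$, and
$$\Pr\{J\subset B\}\le2^{|J|/2}e^{-|J|\tau^2/4\sigma^2}\le(p/2)^{|J|}.$$
Summing over these $J$ gives $\Pr\{Z(B)>\sigma^2\}\le1/4$.

*Step 3: comparison on all sets with small $Z$.* Let $Y=\max\{F(z_A):Z(A)\le\sigma^2\}$. Then $Y=\max_{v\in V}\langle v,z\rangle$, where $V$ consists of the vectors $v$ with $Z(\operatorname{supp}v)\le\sigma^2$ and with $|v|\le|h|$ coordinatewise for some $h\in\mathcal K$. For $v,v'\in V$, subadditivity gives
$$\mathbb E\langle v-v',z\rangle^2\le Z(\operatorname{supp}v\cup\operatorname{supp}v')\,\|v-v'\|_2^2\le2\sigma^2\|v-v'\|_2^2.$$
Theorem C iii) yields $\mathbb EY\le\sqrt2\,\sigma\,\mathbb E\max_{v\in V}\langle v,g\rangle\le\sqrt2\,\sigma\Gamma$.

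With probability at least $1/2$, both $Z(B)\le\sigma^2$ and $Y\le4\sqrt2\,\sigma\Gamma$ hold. On this event,
$$F(z)\le\tau+F(z_T)+F(z_B)\le\tau+8\sqrt2\,\sigma\Gamma.$$
Theorem C i) completes the proof. ∎

**Proposition 4.** *If $\delta\le c$ and $u\le p/8$, then $\Gamma\le C\sqrt{\log(en/s)}$. Consequently, every regular $T$ satisfies*
$$\omega_T\le C\delta\sqrt{\log(en/s)}.\tag{4}$$

*Proof.* A uniform $t$-set is regular with probability at least $1-u/p\ge7/8$. Let $\omega$ be the maximum of $\omega_T$ over regular $T$.

First fix a set $Q$ of size at most $s$ that lies in a regular set. Apply Theorem B with $X_i=|g_i|$, and then use (3) and Jensen's inequality. This gives
$$\mathbb EF(g_Q)\le1+2\,\mathbb E\max_{h\in\mathcal K}\langle g_Q,h\rangle\le1+2\sqrt{2/s}\;\mathbb E\|g_Q\|_2+2\omega\le4+2\omega.\tag{5}$$

Now choose $\theta$ with $\Pr\{|g_1|>\theta\}=s/(8n)$, so that $\theta\le\sqrt{2\log(8n/s)}$. Let $Q=\{i:|g_i|>\theta\}$. Then $\Pr\{|Q|>s\}\le1/8$. If $|Q|\le s$, then $Q$ can be completed to a uniform $t$-set. So with probability at least $3/4$, the set $Q$ is of the kind covered by (5).

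Given $Q$, the overshoots $|g_i|-\theta$ for $i\in Q$ are independent, with density proportional to $e^{-x^2/2-\theta x}$ on $x>0$. They are thus stochastically smaller than $|g_1|$. By monotonicity of $F$, (5) and Markov's inequality,
$$\Pr\{F(g)\le\theta+3(4+2\omega)\}\ge\tfrac34\cdot\tfrac23=\tfrac12.$$
Theorem C i) and Proposition 3 give
$$\Gamma\le C\sqrt{\log(en/s)}+C\delta\Gamma.$$
Since $\Gamma$ is finite, the last term can be absorbed when $\delta$ is small. Then (4) follows from Proposition 3. ∎

## IV. StRIP & Average-Case Recovery Guarantees

### A. Sparsity analysis for every ratio $k/n$

The width estimate controls a typical subset of a regular set. To bound the fraction of exceptions, we use that a smaller $u_T$ gives $W_T$ a smaller radius.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds. Let $\Phi$ be any matrix with $n$ columns and $U_n(\delta)\le u$, where $0<\delta\le c$. If*
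$$1\le s\le c\,k\,(k/n)^{C\delta^2},\tag{6}$$
*then all but a fraction $48un/k$ of the $s$-subsets are $2$-stable.*

*Proof.* We may assume $u\le p/8$, since otherwise $48un/k>1$. Draw a uniform $t$-set $T$, and then a uniform $s$-subset $S$ of $T$. We show that
$$\Pr\Big\{\max_{w\in W_T}\|w_S\|_1>\tfrac14\ \Big|\ T\Big\}\le\frac{u_T}{p}\qquad\text{for every regular }T.\tag{7}$$

This suffices. Outside the event in (7), homogeneity and (3) give, for all $h$,
$$\|h_S\|_1\le\sqrt{2s}\,\|\Phi h\|_2+\tfrac14\max\big(\|h\|_1,\sqrt s\,\|\Phi h\|_2\big),$$
so $S$ is 2-stable. For irregular $T$ we have $u_T/p\ge1$. Averaging over $T$ therefore bounds the fraction of exceptions by $u/p$.

Fix a regular $T$, and let $L$ be the largest integer in $[1,s]$ with $u_T<p^L$. We claim that
$$\|w\|_2\le\rho:=7\delta/\sqrt L\qquad\text{for all }w\in W_T.\tag{8}$$
For $L=1$, this holds because $\|H_{T,\{j\}}\|\le\delta$ for every $j$.

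For $L\ge2$, take $h\in\mathcal K$. Split $T^c$ into blocks $A_0,A_1,\dots$ of size $\lfloor L/2\rfloor$, the last possibly smaller, in order of decreasing $|h_i|$. As in [2], $\sum_{j\ge1}\|h_{A_j}\|_2\le\sqrt{3/L}$. Put $T'=T\cup A_0$. Each $T'\cup A_j$ is isometric by Proposition 1 ii), so
$$\|(Hh)_{T'}\|_2\le\delta\|h_{T'}\|_2+\delta\sqrt{3/L}\le\delta\Big(\sqrt{2/s}+\|(Hh)_{T'}\|_2+\sqrt{3/L}\Big).$$
Since $L\le s$ and $\delta\le1/2$, this proves (8).

If $L=s$, then $\|w_S\|_1\le7\delta\le1/4$ always, and (7) holds. Otherwise $u_T\ge p^{L+1}$, so it is enough to bound the probability in (7) by $p^L$.

Let $r=s/t$, and let $X_i$, $i\in T$, be independent Bernoulli variables of mean $r$. Put $M=\max_{w\in W_T}\sum_iX_i|w_i|$. By (3) and (6), every $w\in W_T$ satisfies
$$r\|w\|_1\le r+\sqrt{2r}\le1/8.$$
Choose $\vartheta$ with $\Pr\{|g_1|>\vartheta\}=r$. As $r$ is small, $\vartheta^2\ge\log(1/r)\ge\log(k/3s)$. Also $\log(en/s)=\log(n/k)+\log(ek/s)$. Hence, for any prescribed absolute constant $C_1$, the constants of the theorem can be chosen so that
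$$\vartheta^2\ge C_1\delta^2\log(en/s).\tag{9}$$
By (4), we may in particular assume $2\omega_T/\vartheta\le1/16$.

Realize $\beta_iX_i$ as $\xi_i=\operatorname{sgn}(g_i)\mathbb 1\{|g_i|>\vartheta\}$. Then $\mathbb E[g_T\mid\xi]=\vartheta'\xi$ for some $\vartheta'\ge\vartheta$. Theorem B, Jensen's inequality and Theorem C ii) give, for $y>0$,
$$\Pr\{M>\tfrac14\}\le e^{-y/8}\,\mathbb E\exp\Big(\frac{2y}{\vartheta}\max_{w\in W_T}\langle g_T,w\rangle\Big)\le\exp\Big(-\frac y{16}+\frac{2y^2\rho^2}{\vartheta^2}\Big).$$
Taking $y=\vartheta^2/(64\rho^2)$ gives the bound $\exp(-\vartheta^2/(2048\rho^2))$. By (8) and (9), this is at most $(p/2)^L$ for large $C_1$. Now (2) proves (7). ∎

**Remark 1.** In the setting of [1], the columns are IID. Apply Theorem 1 to each realization, with $u=U_n(\delta)$. The expected fraction of $s$-subsets that are not 2-stable is then at most
$$48\,(n/k)\Pr\{\|\Phi_A^{\mathsf T}\Phi_A-I\|>\delta\},\qquad|A|=k.$$
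This holds for every column distribution and involves the law of a single submatrix.

**Remark 2.** The factor $n/k$ is necessary. Let $(k/n)^2\le u\le k/n$. Take orthonormal columns, except for $v=\lfloor u(n/k)^2\rfloor$ disjoint pairs of equal columns. Then $U_n(\delta)\le u$ for every $\delta>0$, and recovery is not unique on any support that meets a pair. For $s\le k/2$, such supports form a fraction at least $1-e^{-2vs/n}\ge uns/(2k^2)$. This has order $un/k$ when $s$ is proportional to $k$.

### B. Sparsity analysis for very small $u$

For $k\le n^{1-\gamma}$, a smaller $u$ improves the sparsity, and $\delta$ need not be small. We first read off the size of the Gram entries from the U-statistic.

**Proposition 5.** *Let $n\ge3$ and $U_n(\delta)\le e^{-D}$, where $4\log n\le D\le k$. Put $\nu=D/(8\delta^2)$. For each $j$, there is a set $E_j\ni j$ of at most $2D+1$ indices such that*
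$$\sum_{i\notin E_j}\big(e^{\nu G_{ji}^2}-1\big)\le 2D/p.$$

*Proof.* Let $X$ be a $p$-random set of indices other than $j$, and put $Z(A)=\sum_{i\in A}G_{ji}^2$. All pairs are isometric by Proposition 1 i), so $Z(\{i\})\le\delta^2$.

We have $\Pr\{|X|\ge k\}\le\binom nkp^k\le2^{-k}$. Among the $k$-sets containing $j$, at most a fraction $ne^{-D}$ is non-isometric. Thus
$$\Pr\{Z(X)>\delta^2\}\le2^{-k}+ne^{-D}\le e^{-D/2}.$$
Put $x_i=p(e^{\nu G_{ji}^2}-1)$. Proposition 2 gives
$$\prod_{i\ne j}(1+x_i)=\mathbb Ee^{\nu Z(X)}\le e^{D/8}\sum_{l\ge0}e^{lD/4}e^{-lD/2}\le e^D.$$
Since $\log(1+x)\ge\frac12\min(x,1)$, we may take $E_j=\{j\}\cup\{i:x_i>1\}$. ∎

The few large entries are removed by a sparse approximate inverse. Residual matrices of this kind are used for worst-case verification in [18]. The proof is deferred to Appendix B.

**Proposition 6.** *For $a,\gamma\in(0,1)$, there is an integer $K=K(a,\gamma)$ with the following property. Suppose that $\delta\le1-\gamma$ and that all sets of size at most $K$ are isometric. Then there is an $n\times n$ matrix $P$, with at most $K$ nonzero entries in each row and column, such that*
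$$\max_{i,j}|P_{ji}|\le1/\gamma,\qquad\max_{i,j}|(I-GP)_{ji}|\le a.$$

**Theorem 2.** *For $\gamma\in(0,1)$, there are $c,C,n_0$ depending only on $\gamma$ such that the following holds. Let $n\ge n_0$, $k\le n^{1-\gamma}$, $\delta\le1-\gamma$ and $\lambda=\delta^2\log(n/k)\ge1$. Let $\Phi$ be any matrix with $n$ columns and $U_n(\delta)\le e^{-D}$, where $C\log n\le D\le k$. If*
$$1\le s\le\frac{ck}{\lambda}\exp\Big(-\frac{C\lambda\log n}{D}\Big),\tag{10}$$
*then all but a fraction $1/n$ of the $s$-subsets are $C$-stable.*

*Proof.* Constants in this proof depend on $\gamma$. We may assume $D\le\log^2n$. Indeed $\lambda\le\log n$, so lowering $D$ to $\log^2n$ changes (10) only by a constant factor.

By Proposition 1 i), Proposition 6 applies with $a=\gamma/160$. Put $R=I-GP$. By König's edge-coloring theorem, there are permutations $\pi_1,\dots,\pi_K$ such that $P_{ji}\ne0$ only if $j=\pi_l(i)$ for some $l$. Since $h=P^{\mathsf T}Gh+R^{\mathsf T}h$,
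$$\|h_S\|_1\le\frac1\gamma\sum_{l=1}^K\|(Gh)_{\pi_l(S)}\|_1+\|(R^{\mathsf T}h)_S\|_1.$$
Let $S$ be a uniform $s$-set. Each $\pi_l(S)$ is then uniform, so all of them are isometric except with probability $Ke^{-D}$. In that case the first term is at most $(K/\gamma)\sqrt{2s}\,\|\Phi h\|_2$. With $W=R^{\mathsf T}\mathcal K$, it remains to prove
$$\Pr\Big\{\max_{w\in W}\|w_S\|_1>\tfrac14\Big\}\le4n^{-3}.\tag{11}$$

A random partition shows that the indices split into $\lceil n/k\rceil$ isometric sets of size at most $k$. So (3) gives $\|Gh\|_1\le3n/\sqrt{ks}$ for $h\in\mathcal K$. With $q=s/n$, every $w\in W$ therefore satisfies
$$q\|w\|_1\le q+3(K/\gamma)\sqrt{s/k}\le1/8.$$
Let $\xi_i=\beta_iX_i$, where the $X_i$ are independent Bernoulli variables of mean $q$. Note that $\max_{w\in W}\langle\xi,w\rangle\le\|R\xi\|_\infty$. Put $y=80\log n$. By (2) and Theorem B with $\Psi(x)=e^{yx/2}$, the probability in (11) is at most
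$$2e^{-y/16}\,\mathbb Ee^{y\|R\xi\|_\infty}\le4n^{-4}\max_je^{\Sigma_j},\qquad\Sigma_j=q\sum_i\big(\cosh(yR_{ji})-1\big).$$
We show that $\Sigma_j\le\log n$ for each $j$.

Call $i$ exceptional if $i=j$, or if $\pi_l(i)\in E_j$ for some $l$. There are at most $1+K(2D+1)$ exceptional indices. Each has $\cosh(yR_{ji})\le e^{ya}=n^{\gamma/2}$. Since $q\le n^{-\gamma}$ and $D\le\log^2n$, together they contribute at most 1 for large $n$.

For the other indices, $|R_{ji}|\le(K/\gamma)\max_l|G_{j,\pi_l(i)}|$. Put $y'=yK/\gamma$. Comparing power series, using $(2l)!\ge(l!)^2$, gives
$$\cosh(y'x)-1\le\big(e^{y'^2/\nu}-1\big)\big(e^{\nu x^2}-1\big).$$
Also $y'^2/\nu\le C\lambda\log n/D$. By Proposition 5 and the inequality $e^x-1\le xe^x$, these indices contribute at most
$$qK\,\frac{2D}{p}\big(e^{y'^2/\nu}-1\big)\le C\,\frac sk\,\lambda\log n\,\exp\Big(\frac{C\lambda\log n}{D}\Big).$$
By (10), this is at most $\frac12\log n$. This proves (11). ∎

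### C. Converse using independent columns

The examples are direct sums of small Gaussian matrices. All blocks are well conditioned on a typical $k$-set, yet a much smaller support already overloads one block. Small blocks play a similar role for random paving in [19]. Inside the overloaded block we use a form of the Gaussian quotient property [20], which we prove directly.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds. Let $0<\delta<1$, $\lambda=\delta^2\log(n/k)\ge C$ and $\log n\le D\le k$. Suppose*
$$\frac{Ck}{\lambda}\exp\Big(-\frac{c\lambda\log(k/D)}{D}\Big)\le s\le n.$$
*Then there is a matrix with $n$ columns, at most $Ck/\delta^2$ rows and $U_n(\delta)\le e^{-D}$, which recovers at most one tenth of the sign-subset pairs of size $s$.*

*Proof.* Put $N=\lfloor k/D\rfloor$ and $d=\lceil512D/\delta^2\rceil$. Split $\mathbb R^{Nd}$ into $N$ orthogonal blocks of dimension $d$. Each column independently chooses a uniform block, and is centered Gaussian with covariance $I_d/d$ in that block.

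*The U-statistic.* Fix $k$ columns. A given block receives on average $k/N\le2D$ of them. By Chernoff's bound, it receives more than $12D$ with probability at most $e^{-8D}$. Suppose it receives at most $12D$. By [21, Thm. II.13], the singular values of these columns lie within
$$\big(\sqrt{12D}+4\sqrt D\big)/\sqrt d\le\delta/3$$
of 1, except with probability $2e^{-8D}$. Thus $\mathbb EU_n(\delta)\le3Ne^{-8D}\le3e^{-7D}$. So $U_n(\delta)\le e^{-D}$ with probability at least $3/4$.

*An overloaded block.* Put
$$j=\lceil10^6D/\lambda\rceil,\qquad l=\lceil10N^{1-1/j}\rceil,\qquad s_0=jl.$$
Since $\lambda\le\log n\le D$, we have $j\le2\cdot10^6D/\lambda$. Also $s_0\le11j(k/D)^{1-1/j}$. With suitable constants in the theorem, it follows that $s_0\le s$ and $s_0\le k\le n/2$.

Fix a pair $(\beta,S)$ and a subset $S_0\subset S$ of size $s_0$. We claim that with probability at least $0.99$, some block receives at least $j$ columns of $S_0$. If $l\ge N$, this is the pigeonhole principle. Otherwise split $S_0$ into $j$ groups of size $l$. A given block meets every group with probability at least $(l/2N)^j\ge5/N$. Block loads are negatively associated [22], so all loads are below $j$ with probability at most $e^{-5}$.

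Choose $j$ such columns, indexed by $J$, using only the block labels. Put $v=\sum_{i\in J}\beta_i\phi_i$. By Markov's inequality, $0<\|v\|_2\le10\sqrt j$ with probability at least $0.99$.

*A cheaper representation.* Condition on the columns in $S_0$, and put $\theta=\frac12\sqrt{\log(n/k)}$. Call a column outside $S_0$ *aligned* if it lies in the block of $v$ and its component along $v/\|v\|_2$ is at least $\theta/\sqrt d$.

Since $\lambda\ge C$, the ratio $n/k$ is large. Hence $\Pr\{g_1>\theta\}\ge e^{-\theta^2}$, and the expected number of aligned columns is at least
$$\frac{n}{2N}\Big(\frac kn\Big)^{1/4}\ge\frac D2\Big(\frac nk\Big)^{3/4}\ge8d.$$
The last step uses $\delta^{-2}\le\log(n/k)$. By Chebyshev's inequality, there are at least $4d$ aligned columns with probability at least $0.99$.

Take the first $4d$ of them. Their components orthogonal to $v$ are independent centered Gaussian vectors in dimension $d-1$. By Wendel's formula [23], the convex hull of these components misses the origin with probability
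$$2^{-(4d-1)}\sum_{i=0}^{d-2}\binom{4d-1}{i}\le0.01.$$
Otherwise, a convex combination of aligned columns is a positive multiple of $v$, of length at least $\theta/\sqrt d$. Then $v=\Phi z$ for a vector $z$ with
$$\|z\|_1\le10\sqrt{jd}/\theta\le640\sqrt{jD/\lambda}<j.$$
Let $\alpha$ have support $S$ and signs $\beta$. For small $\eta>0$, the vector $\alpha+\eta(z-\beta_J)$ has the same measurements as $\alpha$ and a smaller $\ell_1$-norm.

Thus each pair is recovered with probability at most $0.04$. By Markov's inequality, the recovered fraction is at most $1/10$ with probability at least $0.6$. This event intersects the event $U_n(\delta)\le e^{-D}$. ∎

### D. The guaranteed sparsity

Let $s^*=s^*(n,k,\delta,u)$ be the largest $s\ge0$ such that every matrix with $n$ columns and $U_n(\delta)\le u$ recovers at least half of the sign-subset pairs of size $s$. The three theorems combine as follows.

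**Corollary 1.** *Fix $\gamma\in(0,1/2)$ and $A\ge1$. Let $n$ be large, let $k\ge n^\gamma$, and let $\lambda=\delta^2\log(n/k)$ exceed the constant of Theorem 3. Constants below may depend on $\gamma$ and $A$.*

*i) If $\delta\le c$ and $n^{-A}\le u\le k/(96n)$, then*
$$\big\lfloor ck(k/n)^{C\delta^2}\big\rfloor\le s^*\le Ck(k/n)^{c\delta^2}.$$

*ii) If $k\le n^{1-\gamma}$, $\delta\le1-\gamma$ and $e^{-k}\le u\le n^{-C}$, then*
$$\left\lfloor\frac{ck}{\lambda}\exp\Big(-\frac{C\lambda\log n}{\log(1/u)}\Big)\right\rfloor\le s^*\le\frac{Ck}{\lambda}\exp\Big(-\frac{c\lambda\log n}{\log(1/u)}\Big).$$

*Proof.* The lower bounds are Theorems 1 and 2. For the upper bound in i), use Theorem 3 with $D=A\log n$, noting that $\log(k/D)\ge\frac\gamma2\log n$. For ii), use it with $D=\log(1/u)$. If $D\le\sqrt k$, the same estimate on $\log(k/D)$ holds. If $D>\sqrt k$, then $\lambda\log n/D\le1$, and the bound $s^*\le Ck/\lambda$ suffices. ∎

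**Remark 3.** Let $\delta\le c$, $k\ge\log n$ and $e^{-k}\le u\le k/(96n)$. Theorem 1, and Theorem 3 with $D=k$, show that as $k\to\infty$, StRIP guarantees sparsity proportional to $k$ if and only if $\delta^2\log(n/k)$ stays bounded. At the Gaussian distortion $\delta\asymp\sqrt{k/m}$, this is the familiar condition $m\gtrsim k\log(n/k)$.

## V. Conclusion

The singular-value U-statistic gives an average-case recovery guarantee without coherence conditions, projection conditions or random signs. Unlike the worst-case guarantee, it loses sparsity. The loss is governed by $\delta^2\log(n/k)$ and $\log(1/u)$, and is attained by matrices with independent columns.

We have not determined the dependence on $u$ outside the ranges of Corollary 1. In particular, the case $k=n^{1-o(1)}$ with superpolynomially small $u$ remains, and Theorem 3 suggests a candidate formula there. It would also be useful to obtain constants small enough for the system sizes studied in [1].

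## Appendix

### A. Proof of Proposition 2

Reveal the elements of $X$ in a fixed order of the ground set, and cut them into consecutive pieces. Close a piece as soon as its $Z$-value exceeds $\delta^2$. Let $N$ be the number of closed pieces. Each closed piece has value at most $2\delta^2$, and the remainder has value at most $\delta^2$. So $Z(X)\le(2N+1)\delta^2$.

When a piece closes, the unrevealed part of $X$ is an independent $p$-random subset of the remaining elements. By monotonicity, another piece closes with conditional probability at most $\eta$. ∎

### B. Proof of Proposition 6

Put $M=\lceil2/(a^2\gamma)\rceil$, $\eta=a\gamma/\sqrt M$, $\Delta=\lceil\eta^{-2}\rceil$ and $K=\Delta^M$. Then $K\ge\max(M,\Delta)+1$. Join distinct indices $j,l$ when $|G_{jl}|>\eta$. This graph has degree less than $\Delta$, because a vertex together with $\Delta$ neighbors would not be isometric. So each ball of radius $M$ has at most $K$ vertices.

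Fix $i$, and let $e_i$ be the $i$-th coordinate vector. For an isometric set $A\ni i$, let $x^A$ maximize $f(x)=2x_i-x^{\mathsf T}Gx$ over vectors supported on $A$. Then $x^A=G_{A,A}^{-1}e_i$. Hence $\|x^A\|_2\le1/\gamma$ and $0<f(x^A)\le1/\gamma$, and the residual $e_i-Gx^A$ vanishes on $A$.

Start from $A=\{i\}$. While some $j\notin A$ has $|(Gx^A)_j|>a$, add $j$ to $A$. Optimizing the new coordinate alone raises $f$ by $(Gx^A)_j^2/G_{jj}>a^2/2$. So fewer than $M$ indices are added.

Since $\|x^A\|_1\le\sqrt M/\gamma$, each added index is adjacent to the current set $A$. The final set therefore lies within distance $M$ of $i$. Take the final $x^A$ as column $i$ of $P$. Both entry bounds hold by construction. The row and column counts follow because $P_{ji}\ne0$ only if $i$ and $j$ are within distance $M$. ∎
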